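# Descend or Cycle: A Classification of Validation-Free Online Batch Selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Validation-free batch selectors reweight a candidate batch using only its losses and gradient inner products. Their bias is often intentional, since they aim to discount noisy examples, but it is unclear what objective they then optimize. We answer this question for memoryless selectors with nonnegative weights, under mild nondegeneracy and invariance conditions. Exactly one of two alternatives holds. Either the mean update is always a positive multiple of the gradient of one functional of the *loss distribution*, or there is a smooth problem on which training circles forever. When the weights sum to one, the first alternative holds exactly when the expected weights are the partial derivatives of a function of the batch losses. If the expected weight of an example depends on that example's own gradient, the selector can reproduce *any* smooth dynamical system on an attracting disk. This happens with a quadratic objective and strongly convex examples whose Hessians are arbitrarily close in relative terms. In particular, the conic selector PRISM can cycle on a finite strongly convex dataset with vanishing step sizes.

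## 1 Introduction

An online batch selector inspects $b$ examples at each step and trains on a weighted subset of them. Validation-free selectors make this choice from the batch alone. Some rank examples by loss (Kawaguchi and Lu, 2020). Others use gradient geometry, including CoLM (Nguyen et al., 2025), GhostMatch (Vafaee and Khan, 2026) and PRISM (Tang et al., 2026). PRISM allows arbitrary nonnegative weights, so that poorly aligned examples can be shrunk toward zero.

The analyses of PRISM and GhostMatch treat selection as an error in the batch gradient, and their bounds contain a floor that further training does not remove. Yet a method designed to reject noise should not be expected to minimize the average loss. It might be minimizing something better. The basic question is therefore: **which selectors optimize an objective at all, and which objectives can they optimize?**

We classify these selectors. The main distinction is *impartiality*: the expected weight of an example may depend on its own loss and on the other examples, but not on its own gradient. Our contributions are as follows:

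- **A dichotomy.** A selector either descends a monotone risk functional of the loss distribution or circulates on some problem (Theorem 1). In the first case, gradient geometry can change the speed and variance of training, but not its objective.
- **Universality.** Every selector that is not impartial can simulate any smooth flow on a strongly convex problem (Theorem 2).
- **Explicit criteria.** We give batch-level tests for normalized weights and for rules that read only the Gram matrix. We also transfer the negative results to finite datasets and stochastic iterates, including PRISM with its adaptive metric (Corollaries 1–3).

## 2 Related Work

**Gradient-matching selection.** Facility-location coresets (Mirzasoleiman et al., 2020) underlie the geometric selectors above. Tang et al. (2026) and Vafaee and Khan (2026) bound stationarity by a representation cost. These upper bounds do not decide whether the iterates converge. Balles et al. (2023) report a negative result for gradient matching in selective backpropagation.

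**Biased updates and their objectives.** Kawaguchi and Lu (2020) show that keeping the largest losses optimizes an ordered risk. Theorem 1 is a converse to results of this kind. Song et al. (2021) find an objective for clipped gradients in generalized linear models and show that clipping need not preserve gradient structure in general. The closest structural result is that of Boudou et al. (2026), who show that non-affine aggregation fails to preserve the monotonicity of convex gradients. Loss of monotonicity does not rule out convergence or a different objective. We decide when such an objective exists, allow the rule to read losses, and find many nonlinear rules on the positive side.

**Ideas from other fields.** The first step of Lemma 2 is a version of Hoeffding's (1977) description of unbiased estimators of zero under moment constraints. The term *impartial* comes from peer selection (Holzman and Moulin, 2013). Deriving integrability from the absence of cycles follows the Ville axiom of consumer theory (Hurwicz and Richter, 1979). Theorem 2 is in the spirit of Smale's (1976) theorem on competing species. Proposition 1 uses standard stochastic approximation arguments (Benaïm, 1999).

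## 3 Preliminaries and Problem Formulation

**Selectors.** Let $\ell(w,z)$ be the loss of $w\in\mathbb R^p$ on a random example $z$, and let $f(w)=\mathbb E\,\ell(w,z)$. The *record* of an example is
$$x=(l,g)=(\ell(w,z),\nabla_w\ell(w,z))\in\mathcal X:=\mathbb R\times\mathbb R^p .$$
A *selector* is a measurable, possibly randomized rule that maps the losses $l_1,\dots,l_b$ and the Gram matrix $K_{ij}=\langle g_i,g_j\rangle$ of an i.i.d. batch to weights $\gamma_j\ge0$. Training follows
$$w_{t+1}=w_t-\eta_t\hat g_t,\qquad \hat g=\sum_j\gamma_jg_j .$$
We absorb the factor $1/b$ into the weights and write $\bar g$ for the batch mean. Any number of weights may vanish. A fixed preconditioner reduces to this setting by a linear change of variables.

Shuffling the batch does not change its law. We may thus assume that the *expected weights* $\bar\gamma_j(x_1,\dots,x_b)$, averaged over the rule's randomness, are permutation equivariant. Define
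$$\Phi=\sum_j\bar\gamma_jg_j,\qquad \Psi(\rho)=\int\Phi\,d\rho^{\otimes b},\qquad \alpha(\rho)=\int\sum_j\bar\gamma_j\,d\rho^{\otimes b}.$$
The function $\Phi$ is symmetric and commutes with orthogonal maps of the gradients. The map $\Psi$ is a homogeneous polynomial, and we also apply it to signed densities.

A selector is **impartial** if $\bar\gamma_j=a(l_j,x_{-j})$ almost everywhere for some function $a$, where $x_{-j}$ lists the other records.

**Assumption 1.** We have $p\ge\max\{b,3\}$, and:

- **(a)** $\sum_j\gamma_j\|g_j\|\le C\max_i\|g_i\|$ for a constant $C$.
- **(b)** $\mathbb E\langle\hat g,\bar g\rangle>0$ when all $l_i$ and $g_i$ are independent standard Gaussians.
- **(c)** $\sum_j\bar\gamma_j>0$ almost everywhere, and adding a common constant to all losses does not change the rule.

Condition (b) is easy to check for large models.

**Lemma 1 (Alignment).** *Suppose (a) holds and $\sum_j\gamma_j\|g_j\|\ge c\min_i\|g_i\|$ almost everywhere, where $0<c\le C$. Then (b) holds for $p\ge8(Cb/c)^2$. If the weights sum to one, $p\ge8b^2$ suffices.*

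**Regular problems.** A problem is *regular* on an open set of parameters if:

- $z$ lies in a Euclidean space and $\ell$ is smooth in $(w,z)$;
- the supremum of $|\ell|+\|\nabla_w\ell\|$ over each compact set of parameters is square integrable;
- the record has a density $\rho_w$ that depends smoothly on $w$ in the Schwartz space.

We write $\pi_w$ for the density of the loss. The *mean update* $V(w)=\Psi(\rho_w)$ is then smooth, even for a discontinuous selector.

**Circulation.** Let $\Gamma$ be the unit circle in the first two coordinates, and let $D$ be the distance to $\Gamma$. We say that $V$ **circulates** if, in some affine coordinates and for some $r\in(0,1)$, the velocity $-V$

- strictly decreases $D$ on $\{D=r\}$, and
- strictly increases the polar angle throughout the tube $\mathcal T=\{D\le r\}$.

Every solution of $\dot w=-V(w)$ that starts in $\mathcal T$ then stays there and winds forever. Circulation survives small uniform perturbations of $V$ and multiplication by a positive continuous function.

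## 4 Method: Steering a Selector through Its Data

Our constructions rest on three lemmas, proved in Appendix A. The first shows that nonnegative weights leave only one way to avoid creating drift from pure noise. Let
$$\mathcal N=\Big\{\nu\in C_c^\infty(\mathcal X):\ \int g\,\nu(l,g)\,dg=0\ \text{ for all } l\Big\}.$$

**Lemma 2 (Conic rigidity).** *Under Assumption 1(a), if $\Psi$ vanishes on $\mathcal N$, then the selector is impartial.*

For a Schwartz density $\rho$, put
$$\psi_\rho(x)=b\int\Phi(x,\cdot)\,d\rho^{\otimes(b-1)},\qquad J_\rho=-\int\psi_\rho\,(\nabla_g\rho)^\top dx .$$
Then $\|\psi_\rho(x)\|=O(1+\|g\|)$, and the derivative of $\Psi$ in direction $\nu$ is $\int\psi_\rho\nu$. The matrix $J_\rho$ is the response of $\Psi$ to a common translation of the gradients. We write $\partial_e=\langle e,\nabla_g\rangle$.

**Lemma 3 (A controllable false equilibrium).** *Under Assumption 1(a,b), suppose the selector is not impartial. Then there are a positive Schwartz probability density $\rho$, a unit vector $e$, and $\xi\in C_c^\infty(\mathcal X;\mathbb R^p)$ such that*
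$$\Psi(\rho)=0,\qquad \mu:=\int g\rho\ne0,\qquad\langle e,J_\rho e\rangle>0,$$
$$\int\xi\rho=0,\qquad-\int\psi_\rho\,\partial_e(\rho\xi)^\top=I.\tag{1}$$

By (1), moving each gradient by $e\langle\xi(x),\lambda\rangle$ leaves the mean gradient fixed and changes the mean update by $\lambda$, to first order. Perturbations along a single direction therefore control the update in every direction.

For impartial selectors, we instead hide an added gradient in a few examples.

**Lemma 4 (Hidden potentials).** *Under Assumption 1(a,c), let an impartial selector have mean update $V$ on a regular problem. For every smooth function $U$, the field $V+\alpha(\rho_w)\nabla U$ is a locally uniform limit of mean updates of regular problems.*

## 5 Theoretical Analysis

Proofs for this section are in Appendices B and C.

**Theorem 1 (Descend or cycle).** *Under Assumption 1, exactly one of the following holds.*

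**(I)** *There is a functional $R$ on Schwartz probability densities on $\mathbb R$ such that, on every regular problem, $R(\pi_w)$ is smooth in $w$ and*
$$V(w)=\alpha(\rho_w)\,\nabla_wR(\pi_w),\qquad0<\alpha(\rho_w)<\infty .$$
*The functional $R$ is nondecreasing under stochastic dominance, and adding $c$ to the loss adds $c$ to $R$.*

**(II)** *The mean update circulates on some regular problem.*

*Every selector satisfying (I) is impartial.*

**Significance of Theorem 1.** Circulation rules out every smooth strict Lyapunov function, including functions built from gradients or tailored to the dataset. A selector cannot be justified by a hidden objective that rewards gradient agreement. If it has an objective on every problem, it has one that depends on loss values alone.

**Theorem 2 (Universality on strongly convex problems).** *Under Assumption 1(a,b), suppose the selector is not impartial. Then there are $c,r>0$, a unit vector $e$, and $\mu\ne0$ with the following property. Let $F$ be any smooth vector field on $e^\perp\cong\mathbb R^{p-1}$. For all sufficiently small $\tau>0$, there is a regular problem on $\mathbb R^p$ such that, with $H=I+(\tau^{-1}-1)ee^\top$:*

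**(i)** *The objective is $f(w)=f(0)+\langle\mu,w\rangle+\frac12w^\top Hw$. For all $w$ and $z$, and a constant $C_F$ independent of $\tau$,*
$$(1-C_F\sqrt\tau)H\preceq\nabla_w^2\ell(w,z)\preceq(1+C_F\sqrt\tau)H.$$

**(ii)** *Write $w=\tau(y+ue)$ with $y\perp e$. On the cylinder $\|y\|\le2$, $|u|\le r$, we have $\|\nabla f\|\ge\|\mu\|/2$, and the flow $\dot w=-V(w)$ takes the form*
$$\dot y=F(y)+\frac u\tau\,Q(y,u),\qquad\dot u=-\frac u\tau\,\kappa(y,u),\qquad\kappa\ge c,\quad\|Q\|\le\frac1c.\tag{2}$$

*In particular, for a suitable $F$, the mean update circulates inside the cylinder.*

The disk $u=0$ attracts exponentially within the cylinder, and the dynamics on it are exactly $\dot y=F(y)$. For $p\ge4$, one may take $F$ to contain a rescaled Lorenz system. On the same problem, the mean update of full-batch training is the gradient of a quadratic.

**Proposition 1 (Finite data and stochastic iterates).** *Suppose Assumption 1(a) holds, $\Phi$ is continuous almost everywhere, and $V$ circulates in a tube $\mathcal T$ on a regular problem. Then there are a finite dataset drawn from that problem, a nonempty open set of initial points, and a constant $C'$ with the following property.*

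*For any predictable step sizes $\eta_t\ge0$ with $\sum_t\eta_t^2\le\varepsilon$, with probability at least $1-C'\varepsilon$ the iterates stay in $\mathcal T$ forever and, if $\sum_t\eta_t=\infty$, wind around it infinitely often. Batches may be drawn with or without replacement.*

**Corollary 1 (Normalized weights).** *Under Assumption 1, suppose $\sum_j\gamma_j=1$. Then (I) holds if and only if there is a Lipschitz function $\mathsf r:\mathbb R^b\to\mathbb R$ with*
$$\bar\gamma_j=\partial_j\mathsf r(l_1,\dots,l_b)\quad\text{almost everywhere}.$$
*In that case $V=\nabla_w\,\mathbb E\,\mathsf r\big(\ell(w,z_1),\dots,\ell(w,z_b)\big)$.*

Keeping the $k$ largest or smallest losses passes this test, as do softmax weights. Discarding the loss farthest from the batch mean fails it, already for $b=3$. When $l_1<l_2<l_3$, those weights jump along $(1,0,-1)$ across the plane $l_1-2l_2+l_3=0$, whereas a gradient can jump only in the normal direction.

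**Corollary 2 (Rules that read only the Gram matrix).** *Under Assumption 1, suppose the selector ignores the losses. The following are equivalent:*

1. *Alternative (I) holds.*
2. *The selector is impartial.*
3. *$\Psi(\rho)=0$ for every Schwartz probability density with mean gradient zero.*

*In that case $V=\alpha\nabla f$ on regular problems, and $\operatorname{Var}\langle v,\hat g\rangle\ge\alpha^2\operatorname{Var}\langle v,\bar g\rangle$ for every $v\perp\nabla f$.*

Such a rule therefore cannot both discount outliers in expectation and have an objective on every problem. If it has one, it follows the full-batch direction. After rescaling by $\alpha$, it also has at least the full-batch variance at every stationary point.

**Corollary 3 (Facility-location selectors cycle).** *Let $1\le k<b$ and $p\ge8b^4/k^2$. Consider PRISM with subset size $k$, identity metric, and its numerical stabilizer $\delta$ set to zero. The conclusion of Proposition 1 holds on a finite dataset of smooth strongly convex losses whose mean gradient is bounded away from zero on $\mathcal T$.*

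*The same holds for greedy Euclidean facility location when $b\ge3$. It also holds for PRISM with its adaptive factored metric and update $w_{t+1}=w_t-\eta_tM_t\hat g_t$, for a $p\times p$ weight matrix started in a relatively open set of circulant matrices.*

## 6 Conclusion

Within the class studied here, a selector that never circulates descends a risk functional of its losses. A selector whose expected weights respond to each example's own gradient can follow arbitrary dynamics, even on strongly convex data. This suggests a design rule: choose the expected weights as the gradient of a function of the losses, and use the Gram matrix to round them to a small subset without bias.

## Limitations

The classification concerns memoryless rules and plain or fixed-preconditioner SGD. Apart from the adaptive metric in Corollary 3, it does not cover optimizer state, error feedback, or side information such as source labels. Theorem 1 excludes absolute loss thresholds, although Theorem 2 allows them. Alternative (I) identifies the mean update and does not give a convergence rate. The negative results are worst-case constructions with a large condition number, and they do not show that cycles occur in a given fine-tuning run.

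## Ethics Statement

This work is theoretical and uses no data or human subjects.

## A Proofs for Sections 3 and 4

Throughout, $N_d$ is the standard Gaussian density on $\mathbb R^d$.

### A.1 Proof of Lemma 1

Let $Z_j=\langle g_j/\|g_j\|,\sum_{i\ne j}g_i\rangle$, a centered Gaussian of variance $b-1$. Then
$$b\langle\hat g,\bar g\rangle=\sum_j\gamma_j\|g_j\|(\|g_j\|+Z_j)\ge c\min_i\|g_i\|^2-C\max_i\|g_i\|\max_j|Z_j|.$$
We have $\mathbb E\max_i\big|\|g_i\|^2-p\big|\le\sqrt{2pb}\le p/2$ and $\mathbb E\max_jZ_j^2\le b^2$. By Cauchy–Schwarz, the right side has mean at least $cp/2-Cb\sqrt{3p/2}>0$. Weights summing to one allow $c=C=1$. ∎

### A.2 Proof of Lemma 2

**Step 1: a leave-one-out form.** By polarization, $\int\Phi\,\nu_1\otimes\dots\otimes\nu_b=0$ for all $\nu_i\in\mathcal N$. Fix $\theta\in C_c^\infty(\mathbb R^p;\mathbb R^p)$ with $\int v\,\theta(v)^\top dv=I$. For $\sigma\ge1$, define
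$$(L^\sigma h)(l,g)=\sigma^{-1}\int h(l,\sigma v)\langle\theta(v),g\rangle\,dv .$$
The adjoint sends $\nu\in C_c^\infty(\mathcal X)$ to $\sigma^{-p-1}\langle\theta(g/\sigma),\int v\,\nu(l,v)\,dv\rangle$. This function has the same first moment in $g$ as $\nu$ for each $l$, so $(I-L^\sigma)^*\nu\in\mathcal N$. Writing $L_i^\sigma$ for the action on record $i$, we obtain
$$\prod_{i=1}^b(I-L_i^\sigma)\,\Phi=0\quad\text{almost everywhere}.$$

Expand the product. By (a), a term with $n\ge2$ operators is $O(\sigma^{1-n})$ on bounded sets. The terms with one operator are $L_i^\sigma\Phi=B^\sigma(l_i,x_{-i})g_i$, where the matrix $B^\sigma$ has norm at most $C_1(1+\max_{j\ne i}\|g_j\|/\sigma)$. Take a subsequence $\sigma\to\infty$ along which $B^\sigma$ converges weak-$*$ on every bounded set. The limit satisfies $\|B\|\le C_1$ and
$$\Phi=\sum_iB(l_i,x_{-i})\,g_i\quad\text{almost everywhere}.\tag{3}$$

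**Step 2: nonnegativity makes $B$ scalar.** For almost every batch, the gradients are linearly independent and (3) holds with $g_1$ replaced by $ng_1$ for every integer $n\ne0$. Divide by $|n|$ and let $n\to\pm\infty$. The terms with $i\ne1$ vanish in the limit, so
$$\pm B(l_1,x_{-1})g_1\in\operatorname{cone}(\pm g_1,g_2,\dots,g_b).$$
The coefficients of $g_2,\dots,g_b$ in $Bg_1$ are thus both nonnegative and nonpositive. Hence, for almost every $(l_1,x_{-1})$, almost every $g_1$ is an eigenvector of $B$. This forces $B=aI$. Comparing coefficients in (3) gives $\bar\gamma_i=a(l_i,x_{-i})$. ∎

### A.3 Proof of Lemma 3

**Step 1: a curve of equilibria.** Let $N=N_1(l)N_p(g)$. By symmetry and (b),
$$J_N=\int\psi_N\,g^\top N=b\,\mathbb E[\Phi\,\bar g^\top]=\tfrac bp\,\mathbb E\langle\hat g,\bar g\rangle\,I$$
is a positive multiple of $I$. Let $\theta$ be $gN_p(g)$ times a smooth radial cutoff, scaled so that $\int g\theta^\top=I$. It is odd, so $\int\theta=0$. For a wide enough cutoff, $\int\psi_NN_1\theta^\top$ is close to $J_N$ and hence invertible.

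By Lemma 2, some $\nu\in\mathcal N$ has $\Psi(\nu)\ne0$. Put $n(l)=\int\nu\,dg$ and $\nu_0=\nu-nN_p$. The polynomial
$$(t_1,t)\mapsto\Psi\big((N_1+t_1n)N_p+t\nu_0\big)$$
is nonzero, because on the diagonal its leading coefficient is $\Psi(\nu)$. Choose a sufficiently small $t_1$ for which it remains nonzero as a polynomial in $t$. Let $\pi$ be $N_1+t_1n$ normalized to mass one, and set
$$\rho_{t,s}=\pi(l)\big(N_p(g)+\langle s,\theta(g)\rangle\big)+t\nu_0 .$$
For small $(t,s)$ this is a positive Schwartz density with loss marginal $\pi$ and $\mathbb E[g\mid l]=s$. Its matrix $J$ is close to $J_N$, so it has positive definite symmetric part.

The symmetry $g\mapsto-g$ gives $\Psi(\rho_{0,0})=0$, and $\partial_s\Psi(\rho_{t,s})$ is invertible at the origin. The implicit function theorem yields a smooth curve $s(t)$ with $s(0)=0$ and $\Psi(\rho_{t,s(t)})=0$. By homogeneity, $\Psi(\rho_{t,0})$ is a nonzero polynomial, so $s(t)\ne0$ for small $t\ne0$. By the mean value theorem, we can fix a small $t$ with $\langle s(t),s'(t)\rangle\ne0$. Let $\rho=\rho_{t,s(t)}$, $\mu=s(t)$ and $\psi=\psi_\rho$.

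**Step 2: no component of $\psi$ is affine.** Suppose
$$\langle v,\psi(l,g)\rangle=\langle c_1(l),g\rangle+c_0(l)$$
almost everywhere. The growth bound on $\psi$ makes $c_0$ and $c_1$ bounded. Put $\bar c=\int c_1\pi$.

The map $\Psi$ vanishes along the curve $\rho_{t,s(t)}$ and along every rotation of the gradients of $\rho$. Both kinds of curve preserve $\pi$. They move $\mathbb E[g\mid l]$ with velocities $s'(t)$ and $\Omega\mu$, where $\Omega$ is any skew matrix. Differentiating $\langle v,\Psi\rangle=0$ shows that $\bar c$ is orthogonal to all these velocities. They span $\mathbb R^p$, so $\bar c=0$. Integration by parts gives $J_\rho^\top v=\bar c=0$, and hence $v=0$.

**Step 3: one direction suffices.** For $\beta\in C_c^\infty(\mathbb R)$, let $\psi_{v,\beta}(g)=\int\beta(l)\langle v,\psi(l,g)\rangle\,dl$. This function has at most linear growth. If its Fourier transform is supported at the origin, it is a polynomial and therefore affine. If that happens for every $\beta$, all second $g$-derivatives of $\langle v,\psi\rangle$ vanish, and Step 2 gives $v=0$.

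Thus every $v\ne0$ has a *witness* $(\beta,\omega)$, meaning that $\omega\ne0$ lies in the support of $\widehat{\psi_{v,\beta}}$. The vectors not witnessed by a given pair form a subspace. Intersecting such subspaces one at a time, we find at most $p$ pairs that together witness every $v\ne0$. Choose a unit vector $e$ orthogonal to none of their frequencies.

If $\partial_e\langle v,\psi\rangle$ is a constant distribution, then every $\widehat{\psi_{v,\beta}}$ is supported in $e^\perp$, so $v=0$. It follows that the linear map
$$C_c^\infty(\mathcal X)\ni h\mapsto\Big(-\int\psi\,\partial_eh,\ \int h\Big)\in\mathbb R^{p+1}$$
is onto. Indeed, a vector $(v,c)$ orthogonal to its range satisfies $\partial_e\langle v,\psi\rangle+c=0$, so $v=0$ and $c=0$. Choose preimages $h_1,\dots,h_p$ of the first $p$ basis vectors and put $\xi_i=h_i/\rho$. This gives (1). ∎

### A.4 Proof of Lemma 4

For an impartial selector, applying (a) with $g_j$ longest shows that $0\le a\le C$ almost everywhere. Define
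$$A_\rho(l)=b\int a(l,\cdot)\,d\rho^{\otimes(b-1)}.$$
The map $\rho\mapsto A_\rho$ is a bounded polynomial from $L^1$ to $L^\infty$, and
$$\Psi(\rho)=\mathbb E_\rho[A_\rho(l)\,g],\qquad\alpha(\rho)=\mathbb E_\rho A_\rho(l).\tag{4}$$

Let $S$ be smooth and nondecreasing, with $S(0)=0$, $S(t+1)=S(t)+1$, and $S'=0$ outside $[0,\varepsilon]+\mathbb Z$. Give each example an independent uniform phase $s\in[0,1]$, and add $\varepsilon S(U(w)/\varepsilon+s)$ to its loss. The new record is
$$\big(l+U+\delta_s,\ g+S'\nabla U\big),\qquad|\delta_s|\le2\varepsilon,\quad\mathbb ES'=1,\quad\Pr(S'\ne0)\le\varepsilon .$$

Its density $\tilde\rho_w$ is an average of smooth translates of $\rho_w$, so the new problem is regular. It is within $O(\varepsilon)$ in $L^1$ of $\rho_w(l-U,g)$. Shift invariance then gives $A_{\tilde\rho_w}(l+U)=A_{\rho_w}(l)+O(\varepsilon)$ in $L^\infty$. By (4), the new mean update is
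$$\mathbb E\big[A_{\rho_w}(l+\delta_s)(g+S'\nabla U)\big]+O(\varepsilon)=V+\alpha(\rho_w)\nabla U+O(\varepsilon).$$
For the last equality, condition on $s$ and transfer the shift $\delta_s$ to the Schwartz density $\rho_w$. All errors are locally uniform in $w$. ∎

## B Proofs of the Main Theorems

We use the following fact. Let $\rho$ be a Schwartz density and let $\xi$ be smooth and compactly supported. For a small triple $q=(q_0,q_1,q_2)$, consisting of a vector and two matrices, the map
$$T_q(x)=x+q_0+q_1x+q_2\xi(x)\tag{5}$$
is a diffeomorphism of $\mathcal X$ that is affine outside a fixed compact set. By change of variables, the image density $(T_q)_\#\rho$ depends smoothly on $q$ in the Schwartz space.

### B.1 Proof of Theorem 2

**Step 1: the control.** Take $\rho,e,\xi,\mu$ from Lemma 3. For small $w\in e^\perp$ and $\lambda\in\mathbb R^p$, let $G(w,\lambda)$ be the value of $\Psi$ on the law of
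$$\big(l+\langle g,w\rangle+\tfrac12\|w\|^2,\ \ g+w+e\langle\xi(x),\lambda\rangle\big),\qquad x=(l,g)\sim\rho .$$
By (5), $G$ is smooth. Lemma 3 gives $G(0,0)=0$ and $\partial_\lambda G(0,0)=I$. Hence there is a smooth function $\lambda^*$ near the origin with $\lambda^*(0,0)=0$ and $G(w,\lambda^*(w,v))=v$.

Let $\zeta$ be a smooth cutoff equal to one on $\|y\|\le2$ and supported in $\|y\|\le3$. Put
$$\lambda(y)=\zeta(y)\,\lambda^*\big(\tau y,-\tau F(y)\big).$$
Then $\|\lambda\|_{C^2}=O_F(\tau)$.

**Step 2: the problem.** Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=0$ and $\chi'(0)=1$. Examples are points $x\sim\rho$. For $w=\tau(y+ue)$, define
$$\ell(w,x)=l+\langle g,w\rangle+\tfrac12w^\top Hw+\tau^{3/2}\chi(u/\sqrt\tau)\,\langle\xi(x),\lambda(y)\rangle.\tag{6}$$
Its gradient is
$$\nabla_w\ell=g+\tau y+ue+\Big[\chi'(u/\sqrt\tau)\,e\lambda(y)^\top+\sqrt\tau\,\chi(u/\sqrt\tau)\,(\partial_y\lambda)^\top\Big]\xi(x).\tag{7}$$
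Near the support in $w$ of the last term of (6), the record has the form (5) with $q$ small. Elsewhere it is an invertible affine image of $x$. The problem is therefore regular.

The last term of (6) has mean zero by (1), which gives the formula for $f$. Its Hessian in $w$ has blocks of sizes $O_F(\sqrt\tau)$ on $e^\perp\times e^\perp$, $O_F(1)$ on $e^\perp\times e$, and $O_F(\tau^{-1/2})$ on $e\times e$. After multiplication by $H^{-1/2}$ on both sides, all three are $O_F(\sqrt\tau)$, uniformly in $w$ and $x$. This proves (i).

**Step 3: the dynamics.** For $u=0$ and $\|y\|\le2$, equations (6) and (7) give
$$V=G(\tau y,\lambda(y))=-\tau F(y).$$
On the cylinder, the parameter in (5) satisfies $q=O(r)+O_F(\tau)$. Its derivative in $u$ is translation of $g$ by $e$, up to $O_F(\sqrt\tau)$. Therefore
$$\partial_uV=J_\rho e+O(r)+O_F(\sqrt\tau).$$
Choose $r$ small, independently of $F$, and then $\tau$ small. Integrating in $u$ gives $V=-\tau F(y)+uW(y,u)$, where $\langle e,W\rangle\ge c$ and $\|W\|\le1/c$ for a constant $c$ independent of $F$. This is (2). Also $\nabla f=\mu+\tau y+ue$ has norm at least $\|\mu\|/2$ once $r$ and $\tau$ are small.

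**Step 4: circulation.** Place $\Gamma$ in $e^\perp$, which is possible since $p\ge3$. Choose $F$ so that, for $D\le1/2$, it equals unit-speed rotation in the plane of $\Gamma$ minus $\nabla(D^2/2)$. Put $L=1/(c\tau)$. In the coordinates $(y,Lu)$, the squared distance to $\Gamma$ is $E=D(y)^2+L^2u^2$. For $\tau\le c$, equation (2) gives
$$\dot E\le-2D^2+2DL|u|-\frac{2c}{\tau}L^2u^2\le-E .$$
On $\{E\le1/16\}$, the angular velocity is at least $1-L|u|/(1-D)\ge2/3$. This tube lies in the cylinder for small $\tau$. ∎

### B.2 Proof of Theorem 1

The alternatives exclude each other. A circulating field has a compact forward-invariant tube on which $V\ne0$. Under (I), $R(\pi_w)$ would decrease there at the rate $\|V\|\,\|\nabla_wR\|$, which is bounded away from zero. This is impossible for a bounded function.

Now suppose (II) fails. By Theorem 2 the selector is impartial, so (4) applies, and $\alpha>0$ by (c). Put $\varphi_\rho=A_\rho/\alpha(\rho)$. Near each probability density this is a smooth map from $L^1$ to $L^\infty$. Denote its derivative by $d\varphi_\rho[\cdot]$.

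For a regular problem, let $\Pi_w$ be the distribution function of the loss and let $m_i(l)=\int\langle g,e_i\rangle\rho_w\,dg$, where $e_i$ is the $i$th basis vector. Write $\partial_i=\partial/\partial w_i$. Differentiating $\mathbb E\,h(\ell(w,z))$ for test functions $h$ gives $\partial_i\pi_w=-m_i'$. Thus the field $v=V/\alpha$ satisfies
$$v_i=\int\varphi_{\rho_w}m_i\,dl,\qquad m_i=-\partial_i\Pi_w.\tag{8}$$

**Step 1: $v$ has a symmetric Jacobian.** Suppose not. After a translation, its Jacobian at $0$ is $P+\Omega$, with $P$ symmetric and $\Omega\ne0$ skew. Choose orthonormal coordinates in which $\Omega$ is block diagonal and $-\Omega$ rotates the first coordinate plane at positive speed. Let $U_0$ be smooth and equal to $D^2/2$ near $\{D\le1/2\}$. Put
$$U(w)=-\langle v(0),w\rangle-\tfrac12w^\top Pw+\tau^2U_0(w/\tau).$$
Then, uniformly for bounded $y$,
$$(v+\nabla U)(\tau y)=\tau\big(\Omega y+\nabla U_0(y)\big)+O(\tau^2).$$
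The velocity $-\Omega y$ preserves $D$ and increases the angle. The velocity $-\nabla U_0$ decreases $D$ and preserves the angle. Hence $V+\alpha\nabla U=\alpha(v+\nabla U)$ circulates for small $\tau$. Lemma 4 then gives (II), a contradiction.

Since $\partial_1m_2=\partial_2m_1$, symmetry and (8) imply that every regular problem satisfies
$$\int d\varphi_\rho[\partial_1\rho]\,m_2\,dl=\int d\varphi_\rho[\partial_2\rho]\,m_1\,dl.\tag{9}$$

**Step 2: $\varphi_\rho$ depends only on the loss marginal.** Let $\rho$ be a positive Schwartz density and $h\in C_c^\infty(\mathcal X)$. By (5), the problem
$$\ell(w,x)=l+\langle g,w\rangle+\tfrac12w_1^2\,h(x)/\rho(x),\qquad x\sim\rho,$$
is regular near $0$. At $w=0$, the function $h$ contributes $-\partial_{e_1}h$ to $\partial_1\rho$ and affects nothing else in (9). Subtracting the case $h=0$ gives
$$\int d\varphi_\rho[\partial_{e_1}h]\,m_2\,dl=0 .$$

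Apply this identity also to $(1-\varepsilon)\rho+\varepsilon\beta(l)N_p(g-e_2/\varepsilon)$, where $\beta$ is any smooth compactly supported probability density. As $\varepsilon\to0$, this density tends to $\rho$ in $L^1$, while its function $m_2$ tends to $m_2+\beta$. Hence $\int d\varphi_\rho[\partial_{e_1}h]\,\beta=0$ for all such $\beta$, so $d\varphi_\rho[\partial_{e_1}h]=0$. The same holds for every coordinate.

A bounded function annihilating all $\partial_{e_i}h$ is independent of $g$. By Hahn–Banach, these derivatives span a dense subspace of $\{\nu\in L^1:\int\nu\,dg=0\}$. Therefore $\varphi$ is constant on the segment from $\rho$ to $\pi N_p$, where $\pi$ is the loss marginal of $\rho$. That is,
$$\varphi_\rho=\varphi_{\pi N_p}=:\varphi_\pi.\tag{10}$$
By continuity, (10) holds for all Schwartz probability densities.

**Step 3: the functional.** Let $\pi$ be a positive Schwartz density and $m_1,m_2\in C_c^\infty(\mathbb R)$. Use the linear loss $l+\langle g,w\rangle$ with example density $\pi(l)N_p\big(g-(m_1e_1+m_2e_2)/\pi\big)$. At $w=0$, equations (9) and (10) give
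$$\int d\varphi_\pi[m_1']\,m_2\,dl=\int d\varphi_\pi[m_2']\,m_1\,dl.\tag{11}$$
By continuity, (11) extends to all Schwartz probability densities $\pi$ and all Schwartz functions $m_1,m_2$.

Let $\pi^t=(1-t)N_1+t\pi$, and let $\Delta$ be the Schwartz antiderivative of $\pi-N_1$. Define
$$R(\pi)=-\int_0^1\!\!\int\varphi_{\pi^t}\,\Delta\,dl\,dt .$$
Move $\pi$ along a smooth curve whose distribution function has velocity $n$. By (11),
$$
\begin{aligned}
\dot R&=-\int_0^1\!\!\int\big(t\,d\varphi_{\pi^t}[n']\,\Delta+\varphi_{\pi^t}n\big)\,dl\,dt\\
&=-\int_0^1\!\!\int\big(t\,d\varphi_{\pi^t}[\Delta']\,n+\varphi_{\pi^t}n\big)\,dl\,dt\\
&=-\int_0^1\frac{d}{dt}\Big(t\int\varphi_{\pi^t}n\,dl\Big)dt=-\int\varphi_\pi n\,dl .
\end{aligned}
$$
Taking $n=-m_i$ and using (8) gives $\nabla_wR(\pi_w)=V/\alpha$. Along a segment toward a stochastically larger law we have $n\le0$, so $R$ is monotone. Along a translation we have $n=-\pi$, so $\dot R=\int\varphi_\pi\pi=1$. This proves (I). ∎

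## C Proofs of the Consequences

### C.1 Proof of Proposition 1

Draw examples i.i.d., and let $V_n$ be the mean update for batches sampled with replacement from the first $n$. Almost surely, the empirical laws converge weakly and the empirical second moments of $\sup_{\mathcal T}\|\nabla_w\ell\|$ stay bounded. Fix such a sequence.

If $w_n\to w$ in $\mathcal T$, the empirical record laws at $w_n$ converge weakly to $\rho_w$. The function $\Phi$ is continuous almost everywhere, and (a) gives uniform integrability. Hence $V_n(w_n)\to V(w)$, so $V_n\to V$ uniformly on $\mathcal T$. The same argument applies to the mean gradient. A batch contains a repeat with probability $O(1/n)$, so by Cauchy–Schwarz sampling without replacement changes $V_n$ by $O(n^{-1/2})$.

Work in the coordinates of the tube. For large $n$ there are $r_0\in(0,r)$ and $c_0>0$ such that $-V_n$ decreases $D$ on $\{r_0\le D\le r\}$ and increases the angle at rate at least $c_0$ on $\mathcal T$. Fix this dataset. By (a), $\hat g$ is bounded on $\mathcal T$.

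Start in $\{D<r_0\}$ and let $T$ be the first time at which $D\ge r$. Let $h$ be a smooth nondecreasing function of $D$ that equals zero for $D\le r_0$ and one for $D\ge r$. Taylor's formula gives
$$\mathbb E_th(w_{t+1})\le h(w_t)+C'\eta_t^2\qquad(t<T).$$
Summing yields $\Pr(T<\infty)\le C'\varepsilon$.

After enlarging $C'$, we may assume $\varepsilon$ is so small that all steps from $\mathcal T$ remain in $\{D\le(1+r)/2\}$. Before time $T$, each increment of the angle is at least $c_0\eta_t-O(\eta_t^2)$ plus a martingale difference of size $O(\eta_t)$. The stopped martingale is bounded in $L^2$ and so converges. The angle therefore tends to infinity almost surely on $\{T=\infty,\ \sum_t\eta_t=\infty\}$. ∎

### C.2 Proof of Corollary 1

The case $b=1$ is trivial. Suppose $b\ge2$ and (I) holds. Since $\alpha=1$, we have $\varphi_\rho=A_\rho$. Let $a^\circ$ be the average of $a$ over independent Gaussian gradients. Equation (10) says that
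$$\int(a-a^\circ)(l,\cdot)\,d\rho^{\otimes(b-1)}=0 .$$
By homogeneity this holds for every nonnegative Schwartz $\rho$, and polarization gives $a=a^\circ$ almost everywhere. The expected weights thus depend only on the losses.

Polarizing (11) in $\pi$ gives $\partial\bar\gamma_1/\partial l_2=\partial\bar\gamma_2/\partial l_1$ as distributions on $\mathbb R^b$. By symmetry, $\bar\gamma$ is curl free. It is also bounded, so it is the gradient of a Lipschitz function $\mathsf r$.

Conversely, suppose $\bar\gamma=\nabla\mathsf r$ almost everywhere. The batch losses have a joint density, so dominated convergence gives $V=\nabla_w\mathbb E\,\mathsf r$. A gradient field cannot circulate, so (I) holds. ∎

### C.3 Proof of Corollary 2

Theorem 1 gives 1 ⇒ 2. Under condition 2 we have $\bar\gamma_j=a(g_{-j})$, and independence gives $\Psi(\rho)=\alpha(\rho)\int g\rho$. This proves condition 3, and condition 1 with $R$ the mean loss.

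Assume condition 3 and let $\nu\in\mathcal N$. For small $t$, the function $N_1N_p+t\nu$ is positive and has mean gradient zero. Hence the polynomial $\Psi(N_1N_p+t\nu)$ vanishes. Its coefficient of $t^b$ is $\Psi(\nu)$, so Lemma 2 gives condition 2.

Finally, let $v\perp\nabla f$. Each $\langle v,g_j\rangle$ is centered and independent of $g_{-j}$, so the cross terms vanish and
$$\mathbb E\,\langle v,\hat g\rangle\langle v,\bar g\rangle=\mathbb Ea\cdot\mathbb E\langle v,g_1\rangle^2=\alpha\operatorname{Var}\langle v,\bar g\rangle .$$
Cauchy–Schwarz gives the variance bound. ∎

### C.4 Proof of Corollary 3

**PRISM.** The rule greedily chooses $k$ indices to maximize $\sum_i\max_{j\in\mathcal S}(K_{ij})_+^2/K_{jj}$. It then averages the projections of all $b$ gradients onto their best selected rays. We break ties by index and give zero gradients zero similarity and weight.

Projections do not increase norms, so (a) holds with $C=1$. For almost every batch, each selected gradient is assigned to its own ray and has weight at least $1/b$. Thus (c) holds, and Lemma 1 with $c=k/b$ gives (b). The function $\Phi$ is semialgebraic and hence continuous almost everywhere.

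On orthogonal gradients with distinct positive norms, the rule selects the $k$ longest. Every greedy comparison is strict, so the selection persists under small perturbations. Changing $g_1$ from the shortest to the longest changes its weight from zero to at least $1/b$. The rule is therefore not impartial, and Theorem 2 and Proposition 1 apply. The lower bound on the mean gradient passes to the finite dataset by the uniform convergence in C.1.

**Euclidean facility location.** The weights are cluster sizes divided by $b$. They sum to one, so Assumption 1 holds, and $\Phi$ is again semialgebraic. Suppose the rule were impartial. Then $\sum_ja(g_{-j})=1$. Under i.i.d. Gaussian gradients, any two summands are conditionally i.i.d. given their shared arguments, so their covariance is nonnegative. Since the sum has variance zero, $a=1/b$ almost everywhere.

Now let $b\ge3$, let $g_1$ be near zero, and let the other gradients be nearly orthonormal. Greedy selects $g_1$ first, and every unselected example is assigned to it. Its weight is $(b-k+1)/b>1/b$ on an open set of batches, a contradiction.

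**The adaptive metric.** Let $\iota(w)$ be the $p\times p$ circulant matrix with first row $w/\sqrt p$. This is a linear isometry. Given the finite dataset constructed for PRISM, use the smooth strongly convex losses
$$\ell(\iota^*W,z)+\tfrac12\|W-\iota\iota^*W\|_{\mathrm F}^2 .$$
At a circulant $W$, all gradients are circulant, and so is $\hat g$. All rows and columns of a circulant matrix have the same sum of squares.

Start the row and column second-moment estimates at a common value, such as zero. By induction, the iterates remain circulant and the factored metric is $M_t=m_tI$ for a predictable scalar $m_t$. With $\delta=0$, rescaling $K$ does not change the weights. The iteration is therefore the identity-metric iteration with step sizes $m_t\eta_t$.

The damping constant in the metric bounds $m_t$ above. Boundedness of the updates bounds $m_t$ away from zero while the iterates stay in $\mathcal T$. Proposition 1 applies after enlarging $C'$. ∎
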